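\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathptmx}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}

\title{\bf Recursive Learning for Analytic Nonlinear Systems\\ with Logarithmic Memory and Logarithmic Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For linear stochastic systems with bounded regressors, recursive least squares has logarithmic regret under arbitrary feedback, satisfies the Lai--Wei error bound, and keeps a fixed number of registers. For nonlinear systems, recursive algorithms with such guarantees have relied on conditions on the loss function that fail already for a network with one hidden neuron. We show that these conditions are unnecessary. For every real-analytic model with parameters and regressors in compact sets, we construct a deterministic recursive estimator with $O(\log T)$ regret and the Lai--Wei error bound, almost surely. It retains $O(\log T)$ bits about the past, which is the optimal order, and changes its estimate only $O(\log T)$ times. No convexity, monotonicity, identifiability or excitation is assumed. As an application we obtain a nonlinear self-tuning regulator with logarithmic tracking regret. We also prove that no algorithm has these properties if ``analytic'' is weakened to ``infinitely differentiable'', or if the regressors are unbounded, even for a stable $\tanh$ network.
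\end{abstract}

\section{INTRODUCTION}

An estimator that runs inside a feedback loop cannot choose how informative its measurements are, and cannot keep them all. This paper asks how well nonlinear dynamics can be learned under both constraints. We study systems
\begin{equation}\label{sys}
y_{t+1}=h(\theta^*,\xi_t)+w_{t+1},\qquad t\ge0,
\end{equation}
with output $y_t$, regressor $\xi_t$, noise $w_t$ and unknown parameter $\theta^*$. A fully observed state model with input $u_t$ is the case $y_t=x_t$, $\xi_t=(x_t,u_t)$.

The benchmark is the linear theory. With bounded regressors, recursive least squares (RLS) has prediction regret $O(\log T)$ under any feedback. By the theorem of Lai and Wei \cite{lw}, its squared parameter error is $O(\log T/\lambda_{\min})$, where $\lambda_{\min}$ is the least eigenvalue of the information matrix. Estimates of this kind underlie the logarithm law for self-tuning regulators \cite{guo}. RLS is recursive because the least-squares criterion has a finite-dimensional sufficient statistic.

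Nonlinear models generally have no such statistic; see \cite{alvarez} for a recent result of this type. Classical recursive prediction-error methods linearize, and may stop at a local minimum \cite{ljung}. Global results have therefore restricted the shape of the loss. Zhang and Zhang \cite{zz} proposed a projected Newton-type algorithm that needs no persistent excitation (PE). They proved a Lai--Wei type bound, regret $o(T)$, and regret $O(\log T)$ for bounded outputs. Their Assumption~4 requires the negative gradient of each one-step loss to point toward $\theta^*$, in a quantitative sense. Later recursive methods assume a monotone nonlinearity \cite{zwz} or a weakly convex loss \cite{liu}.

More general models can be treated when memory is not limited. Batch nonlinear least squares is strongly consistent under conditions weaker than PE \cite{lai,skouras}, and has logarithmic regret under PE \cite{laizhu}. Li \cite{li} recently analyzed it without excitation for Lipschitz models with $p$ parameters, obtaining the rate $T^{p/(p+2)}$ up to logarithms when the noise has enough moments. Exponential weighting over a fine parameter grid gives logarithmic regret under suitable noise conditions \cite{vovk}, but its predictions need not come from any one parameter. For analytic models, the criterion can be replaced by a polynomial approximation, as in \cite{huggins}. Accuracy $1/T$ then takes on the order of $\log^pT$ coefficients. Finite moving banks of models have been analyzed under excitation conditions \cite{chong}.

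This leaves open whether the conditions on the loss are the price of being recursive. We show that they are not. Our contributions are the following.
\begin{itemize}
\item For every analytic model on compact sets, we construct one estimator with $O(\log T)$ regret and the Lai--Wei bound under arbitrary feedback (Theorems~\ref{t1} and~\ref{t2}). It yields a self-tuning regulator with logarithmic regret (Corollary~\ref{c1}). Adaptive control is one of the problems raised in \cite{zz}.
\item The estimator retains $O(\log T)$ bits (Theorem~\ref{t3}). This order is necessary even for linear models.
\item For algorithms with small memory, neither analyticity nor boundedness can be dropped (Theorem~\ref{t4}). In particular, the restriction of logarithmic regret to bounded outputs in \cite{zz} reflects a real obstruction.
\end{itemize}

Several ingredients are borrowed. The determinant and Lyapunov arguments follow the pattern of \cite{lw}. Our leverage function is a regularized form of the sensitivity of \cite{ls}, and is related to the eluder dimension \cite{rv}. Updating only after enough leverage has accumulated is a device of \cite{aps,kong}. We also use maximal-volume selection as in \cite{ak}, and a normalization of analytic families due to Denef and van den Dries \cite{dd}. The lower bounds rest on a Gaussian variant of Shamir's hide-and-seek problem \cite{shamir}. The main new step is a recursion that compresses the data again and again without letting the errors accumulate.

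\section{PROBLEM FORMULATION}

{\bf Notations.} We write $\|\cdot\|$ for the Euclidean and operator norms, and $h_\theta=h(\theta,\cdot)$. A \emph{design} on a set is a nonnegative measure with finitely many atoms. For a design $\mu$ and a vector function $g$, put $\|g\|_\mu^2=\int\|g\|^2d\mu$. The unit mass at $a$ is $\delta_a$.

In \eqref{sys}, let $\theta^*\in\R^p$, $\xi_t\in\R^q$ and $y_t\in\R^n$, and let all signals be adapted to a filtration $\{\F_t\}$. The regressors may depend in any way on past data and on the estimates. The regret of predictions $\hat y_{t+1}$ is
\[
R_T=\sum_{t<T}\|h(\theta^*,\xi_t)-\hat y_{t+1}\|^2 .
\]
An estimator $\hat\theta_t$ predicts $\hat y_{t+1}=h(\hat\theta_t,\xi_t)$. The extent to which the data separate $\theta$ from $\theta^*$ is measured by
\[
D_T(\theta)=\sum_{t<T}\|h(\theta,\xi_t)-h(\theta^*,\xi_t)\|^2 .
\]
A single real number can encode a whole data record, so we count memory in bits.

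\begin{definition}[Memory]\label{d1}
An \emph{online algorithm} keeps a finite binary string $S_t$, initially empty. Its estimate is a function of $(t,S_t)$, its prediction is a function of $(t,S_t,\xi_t)$, and $S_{t+1}$ is a function of $(t,S_t,\xi_t,y_{t+1})$. All these functions are measurable. Its \emph{memory} $M_T$ is the greatest length of $S_t$ for $t\le T$.
\end{definition}

\begin{assumption}[Model]\label{a1}
There are known compact sets $\Theta\ni\theta^*$ and $\Xi$ such that $\xi_t\in\Xi$ for all $t$, and $h$ is real-analytic on a neighborhood of $\Theta\times\Xi$.
\end{assumption}

\begin{assumption}[Noise]\label{a2}
$\E[w_{t+1}\mid\F_t]=0$, and $\sup_t\E[\|w_{t+1}\|^\eta\mid\F_t]<\infty$ a.s.\ for some $\eta>2$.
\end{assumption}

\begin{remark}
Assumption~\ref{a2} is the noise condition of \cite{lw,zz}. The algorithm does not need to know $\eta$ or the noise level. The set $\Theta$ may be nonconvex or disconnected, and different parameters may define the same model.
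\end{remark}

\begin{example}[Single-layer dynamics]\label{e1}
The linear, sigmoid and binary-valued systems of \cite{zz} have conditional mean $\sigma(Ax_t+Bu_t-c_t)$ with known $c_t$. Here $\sigma$ acts entrywise and is the identity, the logistic function or the normal distribution function. All three are analytic in $\theta=(A,B)$ and $\xi_t=(x_t,u_t,c_t)$.
\end{example}

\begin{example}[Multilayer dynamics]
Any finite network with $\tanh$, logistic, softplus or softmax units, fed by finitely many past inputs and outputs, is analytic in its weights and inputs. Already $h=\theta_1\tanh(\theta_2\xi)$ violates Assumption~4 of \cite{zz}: at $\theta=0$ the gradient of the loss vanishes while the loss is in general positive.
\end{example}

\section{MAIN RESULTS}

The algorithm works in epochs. During an epoch it sorts the samples into a fixed number of cells and keeps two sums per cell. It then solves a least-squares problem for the binned data and chooses new cells. We first describe how the cells are chosen.

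Let $H\ge1$ bound $\|h\|$ on $\Theta\times\Xi$, and put
\[
\G=\Big\{\sum_{i=1}^3c_ih_{\theta_i}:\ \theta_i\in\Theta,\ |c_i|\le\frac1{3H}\Big\},\qquad
\tau_\nu(\xi)=\max_{g\in\G}\frac{\|g(\xi)\|^2}{1+\|g\|_\nu^2}\le1 .
\]
We call $\tau_\nu$ the \emph{leverage} with respect to the design $\nu$ on $\Xi$. It plays the role of $\xi^\top P\xi$ in RLS, where $P$ is the inverse information matrix.

\begin{lemma}\label{l1}
Under Assumption~\ref{a1}, the following hold for every sufficiently large integer $N$.
\begin{itemize}
\item[(a)] Every design $\mu$ on $\Xi$ has a \emph{reduction}: a design $\nu$ with at most $N$ atoms such that
\[
N^{-1}(1+\|g\|_\mu^2)\le1+\|g\|_\nu^2\le N(1+\|g\|_\mu^2)\qquad\text{for all }g\in\G .
\]
\item[(b)] For every design $\nu$ there are $g_1,\dots,g_N\in\G$ such that the function
\begin{equation}\label{weight}
\ell(\xi)=\min\Big\{1,\ N\max_i\frac{\|g_i(\xi)\|^2}{1+\|g_i\|_\nu^2}\Big\}
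\end{equation}
satisfies $\tau_\nu\le\ell\le N\tau_\nu$ on $\Xi$.
\end{itemize}
\end{lemma}

Fix a sufficiently large $N$, depending only on $(h,\Theta,\Xi)$, and set
\[
\rho=\frac1{600N},\qquad \Lambda=4N\Big(\frac N\rho\Big)^N,\qquad
\epsilon=\frac1{4(\Lambda+3)},\qquad \Gamma=\Big(\frac{3H}\epsilon\Big)^2 .
\]
Given a center $\vartheta\in\Theta$ and a design $\nu$ with at most $N$ atoms, we construct three objects.
\begin{itemize}
\item \emph{Weight.} Take $\ell$ from \eqref{weight}. Where $\ell>0$, write $\bar f=f/\sqrt\ell$ for any function $f$.
\item \emph{Cells.} Under $\|\cdot\|_\nu$, the functions
\begin{equation}\label{normalized}
(h_\theta-h_\vartheta)\big/\sqrt{\Gamma+\|h_\theta-h_\vartheta\|_\nu^2},\qquad\theta\in\Theta,
\end{equation}
lie in the unit ball of a Euclidean space of dimension at most $nN$. Choose among them an $\epsilon$-net $f_1,\dots,f_Q$ with $Q\le(3/\epsilon)^{nN}$. The cells are the nonempty subsets of $\{\ell>0\}$ on which the integer array $(\lfloor\sqrt n\,\bar f_i(\xi)/\epsilon\rfloor)_{i\le Q}$ takes a given value. By \eqref{p1} below, $\|\bar f_i\|\le1$. Hence the number of cells is at most an integer $J$ depending only on $n$ and $N$.
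\item \emph{Representatives.} In cell $j$, choose $\zeta_j$ such that $\ell(\zeta_j)$ is at least half the supremum of $\ell$ on the cell.
\end{itemize}
All choices here and below are made by fixed rules.

\begin{algorithm}[Binned recursive estimation of $\theta^*$]\label{alg}
Start with any $\vartheta_0\in\Theta$, $\nu_0=0$ and $\beta_0=0$. In epoch $k=0,1,\dots$, construct the weight $\ell=\ell_k$, the cells and the representatives from $(\vartheta_k,\nu_k)$, and proceed as follows.

\emph{1) Estimate.} Let $\mathcal L_k(\theta)=\sum_{i\le k}\|h_\theta-h_{\vartheta_i}\|_{\nu_i}^2$, and let $\theta_k$ attain
\begin{equation}\label{output}
b_k=\min\Big\{\|h_\theta-h_{\vartheta_k}\|_{\nu_k}^2:\ \theta\in\Theta,\ \mathcal L_k(\theta)\le\min_\Theta\mathcal L_k+(k+1)\beta_k\Big\}.
\end{equation}
Use $\hat\theta_t=\theta_k$ throughout the epoch. Put $\beta_{k+1}=\max\{\beta_k,\frac1{k+1}\sum_{i\le k}b_i\}$.

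\emph{2) Collect.} Set $m_j=0$ and $s_j=0$ for all cells. Skip samples with $\ell(\xi_t)=0$. If $\xi_t$ is in cell $j$, update
\[
m_j\leftarrow m_j+\ell(\xi_t),\qquad
s_j\leftarrow s_j+\sqrt{\ell(\xi_t)}\,\big(y_{t+1}-h(\vartheta_k,\xi_t)\big),
\]
rounding each increment down, entrywise, to a multiple of $4^{-\lceil\log_2(t+2)\rceil}$. Stop as soon as $\sum_jm_j\ge\Lambda+1$.

\emph{3) Update.} Round each $m_j$ down to a multiple of $1/J$ and each $s_j$ down to an integer vector. Call the resulting list the \emph{record} of the epoch. Put $\mu_k=\sum_j\frac{m_j}{\ell(\zeta_j)}\delta_{\zeta_j}$, and let $\vartheta_{k+1}$ minimize
\begin{equation}\label{crit}
\|f\|_{\nu_k+\mu_k}^2-2\sum_js_j^\top\bar f(\zeta_j),\qquad f=h_\theta-h_{\vartheta_k},
\end{equation}
over $\theta\in\Theta$. Let $\nu_{k+1}$ be a reduction of $\rho(\nu_k+\mu_k)$.
\end{algorithm}

\begin{remark}
Binning, minimizing over a nonconvex set and reducing the design each cost a constant factor. Over $\log T$ epochs these factors would compound to a power of $T$. The forgetting factor $\rho$ cancels them, and $\Lambda$ is so large that each epoch still gains more information than is forgotten. Forgetting does erase weakly excited directions. Step~1 recovers these from the old records, which average only $O(1)$ bits each.
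\end{remark}

\begin{theorem}\label{t1}
Under Assumptions~\ref{a1} and~\ref{a2}, Algorithm~\ref{alg} satisfies
\[
R_T=O(\log T)\quad a.s.
\]
The same bound holds if the center $\vartheta_k$ is used for prediction in place of $\theta_k$.
\end{theorem}

\begin{theorem}\label{t2}
Under Assumptions~\ref{a1} and~\ref{a2}, Algorithm~\ref{alg} satisfies $D_T(\hat\theta_T)=O(\log T)$ a.s. Consequently,
\begin{equation}\label{rate}
\|\hat\theta_T-\theta^*\|^2=O\Big(\frac{\log T}{\lambda_T}\Big)\quad a.s.,\qquad\text{where}\quad
\lambda_T=\inf_{\theta\in\Theta\setminus\{\theta^*\}}\frac{D_T(\theta)}{\|\theta-\theta^*\|^2}.
\end{equation}
Moreover, $\hat\theta_T\to\theta^*$ a.s.\ on the event that $\inf_{\|\theta-\theta^*\|\ge\delta}D_T(\theta)/\log T\to\infty$ for every $\delta>0$.
\end{theorem}

\begin{remark}
In Example~\ref{e1}, $\sigma'$ is bounded below on compact sets. Hence $\lambda_T\ge c\lambda_{\min}\{\sum_{t<T}\varphi_t\varphi_t^\top\}$ with $\varphi_t=(x_t,u_t)$ and a constant $c>0$, and \eqref{rate} is the Lai--Wei rate. The bound on $D_T$ also applies to models that are not identifiable.
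\end{remark}

\begin{theorem}\label{t3}
Under Assumptions~\ref{a1} and~\ref{a2}, Algorithm~\ref{alg} is an online algorithm with
\[
M_T=O(\log T)\quad a.s.
\]
On every sample path, at most $C\log T$ epochs begin by time $T\ge2$, where $C$ depends only on $(h,\Theta,\Xi,N)$.
\end{theorem}

\begin{remark}
The centers obey a recursion in the classical sense. Apart from the clock, its state $(\vartheta_k,\nu_k,(m_j),(s_j))$ has fixed dimension, and each sample costs a fixed number of evaluations of $h$. Optimization is needed only at the $O(\log T)$ changes of epoch. We give no running-time bound for these steps. The integer $N$ comes from a compactness argument, and the constants are far from practical.
\end{remark}

\begin{remark}
The order of the memory is optimal. Take a linear model on a ball, with regressors cycling through a basis, so that $\lambda_T\asymp T$. Strings of length at most $(p/2-\delta)\log_2T$ give at most $2T^{p/2-\delta}$ estimates at time $T$. The parameters within $T^{-1/2}\log T$ of these have volume $O(T^{-\delta}\log^pT)$, which is summable along $T=2^i$. Thus \eqref{rate} forces $M_T\ge(p/2-o(1))\log_2T$ for almost every $\theta^*$.
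\end{remark}

Because the predictions come from a parameter estimate, they can be used for certainty-equivalence control.

\begin{corollary}\label{c1}
Consider $x_{t+1}=F(\theta^*,x_t)+G(\theta^*,x_t)u_t+w_{t+1}$, with $\theta^*$ in a known compact set $\Theta$. Suppose that $F$ and $G$ are analytic near $\Theta\times\R^n$, and that $F$, $G$ and $G^{-1}$ are bounded on $\Theta\times\R^n$. Let $x_0$, the martingale difference noise and the $\F_t$-measurable references $x^*_{t+1}$ be bounded by known constants. With the estimates of Algorithm~\ref{alg}, the control
\[
u_t=G(\hat\theta_t,x_t)^{-1}\big(x^*_{t+1}-F(\hat\theta_t,x_t)\big)
\]
gives $\sum_{t<T}\|x_{t+1}-x^*_{t+1}-w_{t+1}\|^2=O(\log T)$ and $M_T=O(\log T)$ a.s.
\end{corollary}

The last result shows that both parts of Assumption~\ref{a1} are needed.

\begin{theorem}\label{t4}
Fix $\eta>2$ and one of the following models.
\begin{itemize}
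\item[(a)] $y_{t+1}=\sigma(\theta^{*\top}\xi_t)+w_{t+1}$ with $\xi_t$ in the unit ball of $\R^4$ and $\sigma(z)=\max\{z,0\}$. Put $\gamma(T)=T^{1/12}$.
\item[(b)] The same model, with the $C^\infty$ function $\sigma(z)=e^{-\log^2z}$ for $z>0$ and $\sigma(z)=0$ otherwise. Put $\gamma(T)=\exp(\frac16\sqrt{\log T})$.
\item[(c)] $x_{t+1}=\tanh(A^*x_t)+w_{t+1}$ in $\R^5$, with $\xi_t=y_t=x_t$. Put $\gamma(T)=T^{1/(5\eta+4)}$.
\end{itemize}
For every online algorithm there are a parameter of norm at most $1/2$, a noise satisfying Assumption~\ref{a2} and, in (a) and (b), a deterministic regressor sequence, such that with probability at least $1/2$,
\[
\max\{R_T,M_T\}\ge\gamma(T)\quad\text{for infinitely many }T.
\]
\end{theorem}

\section{PROOF OF MAIN RESULTS}

We first need a substitute for the determinant of the information matrix. A \emph{potential} of degree at most $r\ge1$ on a set $\A$ is a function of designs of the form
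\[
\Delta(\mu)=1+\sum_{j=1}^r\int\kappa_j\,d\mu^{\otimes j},
\]
where each $\kappa_j:\A^j\to[0,\infty)$ is bounded. Products of potentials are potentials. Let $\partial_a$ denote the derivative in the direction $\delta_a$. Since the coefficients are nonnegative, for designs $\mu,\lambda$ and $0<s\le1$ we have
\begin{equation}\label{poly}
\int\partial_a\Delta(\mu)\,d\lambda(a)\le\Delta(\mu+\lambda),\qquad
\int\partial_a\Delta(\mu)\,d\mu(a)\le r\Delta(\mu),\qquad
\Delta(s\mu)\ge s^r\Delta(\mu).
\end{equation}
Call a family $\mathcal P$ of nonnegative functions on $\A$ \emph{controlled} if one potential satisfies
\begin{equation}\label{control}
\frac{P(a)}{1+\int P\,d\mu}\le\partial_a\log\Delta(\mu)
\qquad\text{for all }P\in\mathcal P,\ a\in\A\text{ and designs }\mu .
\end{equation}

\begin{lemma}\label{l2}
Let $Z\subset\R^d$ and $\A\subset\R^{d'}$ be compact, and let $F$ be a real-analytic vector function near $Z\times\A$. Then $\{\|F(z,\cdot)\|^2:z\in Z\}$ is controlled.
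\end{lemma}

\begin{proof}
We use three rules.
\begin{itemize}
\item[(R1)] If $\mathcal P_1$ and $\mathcal P_2$ are controlled, so are their union and the family of sums $P_1+P_2$. Multiply the potentials.
\item[(R2)] If each member of $\mathcal P'$ is within a fixed factor $c\ge1$ of a member of a controlled family, then $\mathcal P'$ is controlled. Use $\Delta^{\lceil c^2\rceil}$.
\item[(R3)] If $\mathcal P$ is controlled, $\pi:\A'\to\A$ is any map and $\omega\ge0$ is bounded on $\A'$, then $\{\omega\cdot(P\circ\pi):P\in\mathcal P\}$ is controlled. Evaluate $\Delta$ at the image of $\omega\mu$ under $\pi$.
\end{itemize}
By (R1) we may assume that $F$ is scalar. By (R1) and (R3) with indicator weights, the conclusion can be glued over a finite cover of $\A$. By (R1) it can be glued over a finite cover of $Z$. By compactness, it is therefore enough to prove it on a product neighborhood of each point, which we take to be $(0,a_0)$.

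We argue by induction on $d$, for all $d'$ at once. If $d=0$, take $\Delta(\mu)=1+\int F^2d\mu$. Let $d\ge1$ and write $z=(z',z_d)$.

\emph{Step 1: linear combinations.} Let $v(z',a)$ be an analytic vector function near a product of compact sets. We claim that the functions $(c^\top v(z',\cdot))^2$, indexed by $z'$ and $\|c\|\le1$, form a controlled family. With $\Sigma=I+\int vv^\top d\mu$, the Cauchy--Schwarz inequality gives
\[
\frac{(c^\top v(z',a))^2}{1+\int(c^\top v)^2d\mu}\le v(z',a)^\top\Sigma^{-1}v(z',a)=\partial_a\log\det\Sigma .
\]
By the Cauchy--Binet formula, $\det\Sigma=1+\sum_{j=1}^{\dim v}\int P_{j,z'}\,d\mu^{\otimes j}$. Here $j!\,P_{j,z'}(a_1,\dots,a_j)$ is the sum of the squared $j\times j$ minors of $[v(z',a_1),\dots,v(z',a_j)]$. These minors are analytic, so by induction $\{P_{j,z'}\}_{z'}$ is controlled by a potential $\Delta_j$ on $j$-tuples. The measure $\partial_a(\mu^{\otimes j})$ is nonnegative. Integrating \eqref{control} against it and using the chain rule, we obtain
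\[
\partial_a\log\det\Sigma\le\sum_j\frac{\partial_a\int P_{j,z'}\,d\mu^{\otimes j}}{1+\int P_{j,z'}\,d\mu^{\otimes j}}
\le\partial_a\log\prod_j\Delta_j(\mu^{\otimes j}).
\]
The product is a potential that does not depend on $(z',c)$. This proves the claim.

\emph{Step 2: normalization.} This step follows \cite{dd} and uses the facts on analytic germs recalled in the Appendix. Write $F=\sum_\alpha c_\alpha(a)z^\alpha$. The ideal of germs at $a_0$ generated by all the $c_\alpha$ is generated by those with $|\alpha|\le m$, for some $m$. Let $\mathcal I$ be the ideal of germs at $(0,a_0)$ generated by the $c_\alpha z^{\alpha'}$ with $|\alpha|\le m$ and $|\alpha'|=m+1$. Every term of $\sum_{|\alpha|>m}c_\alpha z^\alpha$ lies in $\mathcal I$. By Krull's theorem, so does the sum. Hence, near $(0,a_0)$,
\[
F(z,a)=\sum_{|\alpha|\le m}c_\alpha(a)U_\alpha(z,a),\qquad U_\alpha=z^\alpha+O(\|z\|^{m+1}),
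\]
with analytic $U_\alpha$. Put $\tilde F(z,a,e)=\sum e_\alpha U_\alpha(z,a)$ and $c=(c_\alpha)_{|\alpha|\le m}$. Then $F(z,a)=\|c(a)\|\tilde F(z,a,e(a))$ for a unit vector $e(a)$. By (R3) and compactness of the unit sphere, it suffices to treat $\tilde F$ near each point $(0,a_0,e_0)$ with $\|e_0\|=1$.

\emph{Step 3: preparation.} The germ $\tilde F(\cdot,a_0,e_0)$ is nonzero, because its Taylor coefficients of degree at most $m$ are the entries of $e_0$. After a linear change of $z$, it does not vanish identically on the $z_d$-axis. By Weierstrass preparation, near $(0,a_0,e_0)$ the function $\tilde F$ is a nonvanishing factor times a polynomial $\sum_jv_j(z',a,e)z_d^j$ with analytic coefficients. For $|z_d|\le1/2$, the vector $\frac12(1,z_d,z_d^2,\dots)$ has norm at most one. Step~1 and (R2) complete the induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l1}]
Let $\mathcal P$ be controlled by a potential of degree at most $r$, and let $\omega\ge0$ be bounded on $\A$. Put
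\[
\Omega_0=1,\qquad \Omega_j=\sup_{a_1,\dots,a_j}\kappa_j(a_1,\dots,a_j)\prod_{i\le j}\omega(a_i),\qquad \Omega=\max_{0\le j\le r}\Omega_j .
\]
Choose a tuple, possibly empty, whose value is at least $\Omega/2$, and let $\nu=\sum_i\omega(a_i)\delta_{a_i}$. Then $\Delta(\nu)\ge\Omega/2$. If a design $\lambda$ has mass at most $r$, then $\Delta(\nu+\omega\lambda)\le\Omega\sum_{j=0}^r(2r)^j$. With $C_r=4(2r)^r$, \eqref{poly} and \eqref{control} therefore give
\begin{equation}\label{select}
\int\omega P\,d\lambda\le C_r\Big(1+\sum_i\omega(a_i)P(a_i)\Big)\qquad\text{for all }P\in\mathcal P .
\end{equation}

(a) The members of $\G$ depend analytically on the parameters $(c_i,\theta_i)$, which range over a compact set. By Lemma~\ref{l2}, there is a potential $\Delta$ on $\Xi$, of degree at most some $r$, with
\begin{equation}\label{lev}
\tau_\mu(\xi)\le\partial_\xi\log\Delta(\mu)\qquad\text{for all }\mu\text{ and }\xi.
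\end{equation}
Given $\mu$, the design $\lambda=\tau_\mu\mu$ has mass at most $r$ by \eqref{poly}. Take $\omega=1/\tau_\mu$ at the atoms of $\mu$ where $\tau_\mu>0$, and $\omega=0$ elsewhere. Every $g\in\G$ vanishes where $\tau_\mu=0$, so \eqref{select} gives $\|g\|_\mu^2\le C_r(1+\|g\|_\nu^2)$. The definition of $\tau_\mu$ gives $\|g\|_\nu^2\le r(1+\|g\|_\mu^2)$. Thus any $N\ge C_r+1$ works. In particular, we may assume $N\ge r$.

(b) Exchange the roles of the variables. By Lemma~\ref{l2}, the functions $g\mapsto\|g(\xi)\|^2$, indexed by $\xi\in\Xi$, form a controlled family on the parameter set of $\G$. Let its potential have degree at most $r'$, and take $\omega(g)=(1+\|g\|_\nu^2)^{-1}$. Let $j$ be the largest index with $\Omega_j>0$, and choose $g_1,\dots,g_j$ with value at least $\Omega_j/2$. This tuple is a valid choice for the weight $s\omega$ for all large $s$. Apply \eqref{select} to $s\omega$ with $\lambda=\delta_g$, divide by $s$ and let $s\to\infty$. We get
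\[
\omega(g)\|g(\xi)\|^2\le C_{r'}\sum_{i\le j}\omega(g_i)\|g_i(\xi)\|^2\qquad\text{for all }g\text{ and }\xi .
\]
Take $N\ge r'C_{r'}$ and pad the list with zero functions. Since $\tau_\nu\le1$, this gives $\tau_\nu\le\ell$. The bound $\ell\le N\tau_\nu$ is immediate.
\end{proof}

Let $t_k$ be the first time in epoch $k$, with $t_k=\infty$ if that epoch never begins. Let $k(T)$ be the epoch containing time $T$. The objects fixed at the start of an epoch are functions of the earlier records, which range over a countable set. They are therefore measurable, and the $t_k$ are stopping times.

Let $m_j^\circ$ and $s_j^\circ$ be the sums in Step~2 computed without rounding. The rounding units in that step add up to less than one, and $\ell\le1$. Hence every epoch, finished or not, satisfies
\begin{equation}\label{mass}
\sum_jm_j^\circ=\sum_{t_k\le t<t_{k+1}}\ell_k(\xi_t)\le\Lambda+3 ,
\end{equation}
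and the record of a finished epoch satisfies
\begin{equation}\label{round}
0\le m_j\le m_j^\circ,\qquad\sum_j(m_j^\circ-m_j)\le2,\qquad\sum_jm_j\ge\Lambda,\qquad\|s_j-s_j^\circ\|\le2\sqrt n .
\end{equation}

\begin{lemma}\label{l3}
There is a deterministic constant $C$ such that $k(T)+1\le C\log T$ for all $T\ge2$.
\end{lemma}

\begin{proof}
Define auxiliary designs by $\tilde\nu_0=0$ and $\tilde\nu_{k+1}=\frac\rho N(\tilde\nu_k+\mu_k)$. For $g\in\G$, Lemma~\ref{l1}(a) gives
\[
1+\|g\|_{\nu_{k+1}}^2\ge\frac\rho N\big(1+\|g\|_{\nu_k}^2+\|g\|_{\mu_k}^2\big).
\]
By induction, $\|g\|_{\tilde\nu_k}^2\le1+\|g\|_{\nu_k}^2$. Thus $\ell_k\le N\tau_{\nu_k}\le2N\tau_{\tilde\nu_k}$. For a finished epoch, \eqref{round}, \eqref{lev} and \eqref{poly} yield
\[
\Lambda\le\int\ell_k\,d\mu_k\le2N\,\frac{\Delta(\tilde\nu_k+\mu_k)}{\Delta(\tilde\nu_k)} .
\]
By the last inequality in \eqref{poly} and the choice of $\Lambda$,
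\[
\Delta(\tilde\nu_{k+1})\ge\Big(\frac\rho N\Big)^N\frac\Lambda{2N}\,\Delta(\tilde\nu_k)=2\Delta(\tilde\nu_k).
\]
By the choice of $\zeta_j$, the mass $m_j/\ell_k(\zeta_j)$ is at most twice the number of samples in cell $j$. So $\tilde\nu_k$ has mass at most $2t_k$. The kernels of $\Delta$ are bounded, whence $2^k\le\Delta(\tilde\nu_k)\le C'(1+2t_k)^N$ for a constant $C'$.
\end{proof}

We now introduce the Lyapunov function and the noise terms
\[
V_k=\Gamma+\|h_{\theta^*}-h_{\vartheta_k}\|_{\nu_k}^2,\qquad
W_{k,j}=\sum_t\sqrt{\ell_k(\xi_t)}\,w_{t+1},\qquad
Z_k=2\sqrt nJ+\sum_j\|W_{k,j}\| .
\]
The sum defining $W_{k,j}$ runs over the samples of epoch $k$ in cell $j$, and is zero if there are none.

\begin{lemma}\label{l4}
Every finished epoch satisfies
\begin{equation}\label{lyap}
V_{k+1}\le\tfrac12V_k+Z_k^2+(N+1)\Gamma .
\end{equation}
Consequently, $\sum_{i\le k}(V_i+Z_i^2)=O(k+1)$ a.s., where $k$ ranges over the epochs that begin.
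\end{lemma}

\begin{proof}
We drop the index $k$. If $f$ is the difference of two models $h_\theta$ and $h_{\theta'}$, then $f/(3H)\in\G$. Since $\tau_\nu\le\ell$ and $\Gamma\ge9H^2$,
\begin{equation}\label{p1}
\|f(\xi)\|^2\le\ell(\xi)\big(\Gamma+\|f\|_\nu^2\big)\qquad\text{for all }\xi\in\Xi .
\end{equation}

Let $f^*=h_{\theta^*}-h_\vartheta$. Then $f^*/\sqrt V$ is one of the functions \eqref{normalized}, so it is within $\epsilon$ of some net element $f_i$. The function $g=(f^*/\sqrt V-f_i)/\epsilon$ is a combination of three models, with coefficients of size at most $1/(\epsilon\sqrt\Gamma)=1/(3H)$. Hence $g\in\G$ and $\|g\|_\nu\le1$, which gives $\|\bar g\|\le\sqrt2$ on $\{\ell>0\}$. On a cell, $\bar f_i$ varies by at most $\epsilon$. Therefore
\begin{equation}\label{p2}
\|\bar f^*(\xi)-\bar f^*(\zeta_j)\|\le4\epsilon\sqrt V\qquad\text{for all }\xi\text{ in cell }j .
\end{equation}
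Thus the binning error is small relative to the current estimation error, however large the latter is.

Put $e_j=s_j-m_j\bar f^*(\zeta_j)$. By \eqref{sys}, $s_j^\circ=\sum_t\ell(\xi_t)\bar f^*(\xi_t)+W_j$, where the sum runs over the samples in cell $j$. Combining \eqref{mass}, \eqref{round}, \eqref{p1} and \eqref{p2}, we obtain
\[
E:=\sum_j\|e_j\|\le4\epsilon(\Lambda+3)\sqrt V+2\sqrt V+Z=3\sqrt V+Z .
\]
Up to a term that does not depend on $\theta$, the criterion \eqref{crit} equals
\[
\|f\|_\nu^2+\|f-f^*\|_\mu^2-2\sum_je_j^\top(\bar f-\bar f^*)(\zeta_j).
\]
Let $f$ correspond to the minimizer $\vartheta_{k+1}$. Put $\psi=f-f^*=h_{\vartheta_{k+1}}-h_{\theta^*}$ and $X=\Gamma+\|\psi\|_{\nu+\mu}^2$. Comparing with $\theta=\theta^*$ and applying \eqref{p1} to $\psi$ gives
\[
\|f\|_\nu^2+\|\psi\|_\mu^2\le\|f^*\|_\nu^2+2E\sqrt X .
\]
Since $\|\psi\|_\nu^2\le2\|f\|_\nu^2+2\|f^*\|_\nu^2$, it follows that $X\le4V+4E\sqrt X\le4V+X/2+8E^2$. Hence
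\[
X\le8V+16E^2\le296V+32Z^2 .
\]
Finally, Lemma~\ref{l1}(a) applied to $\psi/(3H)$ gives
\[
\|\psi\|_{\nu_{k+1}}^2\le N\big(9H^2+\rho\|\psi\|_{\nu+\mu}^2\big)\le N\Gamma+X/600 .
\]
This proves \eqref{lyap}. By \eqref{mass} and Lemma~\ref{l5} in the Appendix, applied for each $j\le J$, we have $\sum_{i\le k}Z_i^2=O(k+1)$ a.s. Summing \eqref{lyap} proves the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
By Lemma~\ref{l4}, $\beta^*=\sup_k\mathcal L_k(\theta^*)/(k+1)$ is finite a.s. We claim that $\sup_k\beta_k<\infty$. This is clear if $\beta_k<\beta^*$ for all $k$. Otherwise $\beta_k\ge\beta^*$ from some epoch on, since the sequence is nondecreasing. From then on $\theta^*$ is feasible in \eqref{output}, so $b_k\le V_k$. By Lemma~\ref{l4} the averages of the $b_k$ are bounded, and hence so is $\beta_k$. In either case,
\[
\sum_{i\le k}b_i\le(k+1)\beta_{k+1}=O(k+1).
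\]
By \eqref{p1} and \eqref{mass}, every $\theta\in\Theta$ satisfies
\begin{equation}\label{epoch}
\sum_{t_i\le t<t_{i+1}}\|h_\theta(\xi_t)-h_{\theta^*}(\xi_t)\|^2
\le2(\Lambda+3)\big(V_i+\|h_\theta-h_{\vartheta_i}\|_{\nu_i}^2\big).
\end{equation}
Taking $\theta=\theta_i$ gives $R_T\le2(\Lambda+3)\sum_{i\le k(T)}(V_i+b_i)$. This is $O(\log T)$ by Lemmas~\ref{l3} and~\ref{l4}. Taking $\theta=\vartheta_i$ gives the statement about the centers.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Let $k=k(T)$. By \eqref{output}, $\mathcal L_k(\theta_k)\le\mathcal L_k(\theta^*)+(k+1)\beta_k=O(k+1)$. Summing \eqref{epoch} over $i\le k$ with $\theta=\theta_k$ gives
\[
D_T(\hat\theta_T)\le2(\Lambda+3)\Big(\sum_{i\le k}V_i+\mathcal L_k(\theta_k)\Big)=O(\log T).
\]
The other two statements follow directly.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
The number of epochs is bounded by Lemma~\ref{l3}. Let $S_t$ encode the records of the finished epochs and the current values of $m_j$ and $s_j$. By induction, the records determine all the centers, designs, weights, cells and estimates. So Definition~\ref{d1} applies.

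In the record of epoch $k$, the $m_j$ take boundedly many values, and $s_j$ is an integer vector with $\|s_j\|\le(\Lambda+3)\sqrt{V_k}+Z_k$. The record thus has a prefix code of length $O(V_k+Z_k^2)$. By Lemmas~\ref{l3} and~\ref{l4}, all the records together take $O(\log T)$ bits a.s.

Up to time $T$, the current registers are multiples of $4^{-\lceil\log_2(T+2)\rceil}$. By Assumption~\ref{a2} and the conditional Borel--Cantelli lemma, $\|w_t\|\le t$ eventually. So the registers have size $O(T^2)$, and they also take $O(\log T)$ bits.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c1}]
Whatever the estimates are, $u_t$ is bounded by a known constant, and hence so is $x_t$. Thus Assumption~\ref{a1} holds. The control gives $h(\hat\theta_t,\xi_t)=x^*_{t+1}$, so the sum in the statement equals $R_T$. Apply Theorems~\ref{t1} and~\ref{t3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t4}]
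In (a) and (b), the noise is i.i.d.\ standard normal. In (c), write $x=(x',x'')\in\R^4\times\R$ and $x_0=0$. Let the last row of the system matrix be $(\theta^\top,0)$ and the other rows be zero. Then
\[
x'_{t+1}=w'_{t+1},\qquad x''_{t+1}=\tanh(\theta^\top x'_t)+w''_{t+1},
\]
and we take the $w''_t$ i.i.d.\ standard normal.

We construct parameters $\theta^{(l)}$ and times $T_l$ in stages, starting from $\theta^{(0)}=0$, $T_0=0$ and $r_0=1/2$. Before stage $l$, the vectors that multiply $\theta$ range over a finite set. So we can choose $0<r_l\le r_{l-1}/2$ such that, on every path,
\begin{equation}\label{close}
\sum_{t<T_{l-1}}\|h(\theta,\xi_t)-h(\theta^{(l-1)},\xi_t)\|^2\le10^{-4}
\qquad\text{whenever }\|\theta-\theta^{(l-1)}\|\le2r_l .
\end{equation}
By Pinsker's inequality, the laws of the data up to time $T_{l-1}$ under such a $\theta$ and under $\theta^{(l-1)}$ differ by at most $0.01$ in total variation.

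Identify a three-dimensional subspace orthogonal to $\theta^{(l-1)}$ with $\R^2\times\R$. For a large integer $d$, let $z_1,\dots,z_d$ be equally spaced on the unit circle. Put $c_d=\frac12(1+\cos\frac{2\pi}d)$, $K=\lfloor d^{0.49}\rfloor$ and
\[
\theta^{(l,i)}=\theta^{(l-1)}+\tfrac{r_l}{\sqrt2}(z_i,1),\qquad
a_j=\tfrac1{\sqrt2}(z_j,-c_d),\qquad
\alpha=\tfrac{r_l}2(1-c_d)\asymp d^{-2}.
\]
Then $a_i^\top\theta^{(l,i)}=\alpha$, and $a_j^\top\theta^{(l,i)}\le-\alpha$ for $j\ne i$. Stage $l$ consists of $K$ blocks. The asymptotics below are for $d\to\infty$ with the earlier stages fixed.

In (a) and (b), a block applies each $a_j$ exactly $\lceil\sigma(\alpha)^{-2}\rceil$ times. The mean output vectors $v_1,\dots,v_d$ of a block under the $d$ candidates are orthogonal, with squared norms in $[1,2]$. The stage ends at a time $T_l=O(d^{5.49})$ in (a), and at a time with $\log T_l=(8+o(1))\log^2d$ in (b).

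In (c), put $R=\alpha^{-1}\log d$. At even times let $w'_t=\chi_tRa_j$, where the independent variables $\chi_t$ equal $\pm1$ with probability $R^{-\eta}/2$ each and are zero otherwise. The index $j$ advances cyclically after each nonzero value. Set $w'_t=0$ at odd times, in the first and last two steps of the stage, and after $Kd$ nonzero values. This noise is centered, with conditional $\eta$-th moment at most one. By Markov's inequality, a stage of length $O(KdR^\eta)$ contains all $Kd$ nonzero values with probability at least $0.99$. Thus $T_l\le d^{1.49+2\eta+o(1)}$.

Each block in (c) contains $d$ nonzero values and ends after the odd step that follows the last of them. Its informative outputs are then no longer part of the regressor. Multiplied by their signs $\chi_t$, these outputs have a mean $v_i\in\R^d$ whose entries are within $2d^{-2}$ of $1$ at position $i$ and of $-1$ elsewhere.

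In all three cases, the $v_i$ satisfy the hypotheses of Lemma~\ref{l6} in the Appendix. Generate the past under $\theta^{(l-1)}$ and condition on it. In (c), condition also on the $\chi_t$ and on the noise in the uninformative outputs. Replace all strings longer than $K$ by one absorbing symbol, which leaves at most $e^K$ states. Lemma~\ref{l6} shows that, for a uniformly random $i$, with probability at least $3/4$ the memory exceeds $K$ or every block adds at least $1/4$ to the regret. Remove the conditioning and use the total variation bound. We find an index $i$ such that, under $\theta^{(l)}:=\theta^{(l,i)}$,
\[
\mathbb P\{M_{T_l}\ge K\ \text{or}\ R_{T_l}\ge K/4\}\ge0.7 .
\]
In every case $\gamma(T_l)\le d^{0.48}$ for large $d$. So we may choose $d$ with $K\ge16\gamma(T_l)$.

The parameters $\theta^{(l)}$ converge to a limit $\theta^*$ with $\|\theta^*\|\le1/2$ and $\|\theta^*-\theta^{(l)}\|\le2r_{l+1}$. By \eqref{close}, replacing $\theta^{(l)}$ by $\theta^*$ changes probabilities up to time $T_l$ by at most $0.01$, and changes $\sqrt{R_{T_l}}$ on a given path by at most $0.01$. Hence, under $\theta^*$, the event $\max\{R_{T_l},M_{T_l}\}\ge\gamma(T_l)$ has probability at least $1/2$ for every $l$. By Fatou's lemma, it occurs infinitely often with probability at least $1/2$.
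\end{proof}

\section{CONCLUSIONS}

On compact sets, every analytic model can be learned recursively with the same orders of regret, estimation error and memory as a linear model. Neither the shape of the loss nor the feedback law affects these orders. Smoothness alone does not suffice, and neither does stability with unbounded states. The construction establishes what is possible and is not intended for direct implementation. It remains open to find explicit constants and efficient redesign steps for particular architectures, and to determine the memory needed when the state is hidden.

\section*{APPENDIX}

Lemma~\ref{l2} uses three standard facts about the ring of real-analytic germs at the origin, with maximal ideal $\mathfrak m$ (see \cite{ruiz}). The ring is Noetherian. Every ideal satisfies $\bigcap_s(\mathcal I+\mathfrak m^s)=\mathcal I$ (Krull). If a germ $F(u,z)$ with scalar $z$ has $F(0,\cdot)\not\equiv0$, then it is a nonvanishing germ times a monic polynomial in $z$ with coefficients analytic in $u$ (Weierstrass).

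\begin{lemma}\label{l5}
Let Assumption~\ref{a2} hold, and let $t_0\le t_1\le\cdots\le\infty$ be stopping times. Let the scalars $a_t$ be $\F_t$-measurable, with $\sum_{t_k\le t<t_{k+1}}a_t^2\le B$ for all $k$ and a constant $B$. Then $W_k=\sum_{t_k\le t<t_{k+1}}a_tw_{t+1}$ satisfies $\sum_{i\le k}\|W_i\|^2=O(k+1)$ a.s.
\end{lemma}

\begin{proof}
We may take $\eta\le4$. Multiply $w_{t+1}$ by the indicator of $\{\E[\|w_{t+1}\|^\eta\mid\F_t]\le c\}$, leaving the $a_t$ and $t_k$ unchanged. Almost every path is unaffected for a large enough integer $c$, so we may assume that this bound always holds. Each series $W_k$ then converges. For $\mathcal E\in\F_{t_k}$, the inequalities of Burkholder \cite{hh} and H\"older give
\[
\E[1_{\mathcal E}\|W_k\|^\eta]\le C\,\E\Big[1_{\mathcal E}\Big(\sum a_t^2\|w_{t+1}\|^2\Big)^{\eta/2}\Big]
\le CB^{\eta/2-1}\E\Big[1_{\mathcal E}\sum a_t^2\|w_{t+1}\|^\eta\Big]\le CB^{\eta/2}c\,\mathbb P(\mathcal E).
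\]
Thus the conditional means $\E[\|W_k\|^2\mid\F_{t_k}]$ are bounded. The martingale differences $\|W_k\|^2-\E[\|W_k\|^2\mid\F_{t_k}]$ have bounded conditional moments of order $\eta/2\in(1,2]$. By Chow's strong law \cite{hh}, the averages of such differences tend to zero a.s.
\end{proof}

\begin{lemma}[cf.\ \cite{shamir}]\label{l6}
Let $v_1,\dots,v_d$ be vectors with pairwise distances at least one. Suppose that, for some $v_0$, the matrix $U$ with columns $v_i-v_0$ has $\|U\|\le4$. Let $K\le d^{0.49}$, let $i$ be uniform on $\{1,\dots,d\}$, and given $i$ let $Y_1,\dots,Y_K$ be independent $N(v_i,I)$. Let $S_0$ be fixed, and let $S_j$ and $\hat v_j$ be functions of $(j,S_{j-1},Y_j)$, where $S_j$ takes at most $e^K$ values. If $d$ exceeds an absolute constant, then with probability at least $3/4$, $\|\hat v_j-v_i\|\ge1/2$ for all $j\le K$.
\end{lemma}

\begin{proof}
Write $Y_j=v_0+\frac14UX_j+X'_j$ with independent $X_j\sim N(4e_i,I_d)$ and $X'_j\sim N(0,I-UU^\top/16)$, where $e_i$ is the $i$-th basis vector. Condition on the $X'_j$. Let $\mathbb P_0$ be the law under which the $X_j$ are standard normal. Put
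\[
\kappa=e^{8+4\sqrt{2\log d}}=d^{o(1)},\qquad\phi(x)=c^{-1}\min\{e^{4x-8},\kappa\},
\]
where $c$ gives $\phi$ mean one under $N(0,1)$. The Gaussian tail bound gives $c\ge1-1/d$, so $0\le\phi\le2\kappa$. Let $\mathbb P_i$ have density $\prod_j\phi(X_{j,i})$ with respect to $\mathbb P_0$. The true law given $i$ dominates $c^K\mathbb P_i$, and $c^K\to1$. It therefore suffices to obtain probability $7/8-o(1)$ under the average of the $\mathbb P_i$.

Under $\mathbb P_0$, the vector $\Phi_j=(\phi(X_{j,i})-1)_{i\le d}$ has independent centered entries. For an event $\mathcal E$ and $b=\E_0[\Phi_j\mid\mathcal E]$, Jensen's inequality and Hoeffding's lemma give
\[
\mathbb P_0(\mathcal E)\,e^{\|b\|^2/\kappa^2}\le\E_0e^{b^\top\Phi_j/\kappa^2}\le e^{\|b\|^2/(2\kappa^2)} .
\]
Hence $\|b\|^2\le2\kappa^2\log(1/\mathbb P_0(\mathcal E))$. Apply this to each value of $S_j$, conditionally on $S_{j-1}$. Since the entropy of $S_j$ is at most $K$, the vector $b_j=\E_0[\Phi_j\mid S_{j-1},S_j]$ satisfies $\E_0\|b_j\|^2\le2\kappa^2K$.

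The likelihood ratio of $(S_1,\dots,S_j)$ under $\mathbb P_i$ is the $\mathbb P_0$-martingale $L_j^i=\prod_{j'\le j}(1+b_{j',i})$. Let $\mathcal E_i$ be the event that it stays in $[7/8,9/8]$ for all $j\le K$. Stopping at the first exit and using Chebyshev's inequality, we get $\mathbb P_0(\mathcal E_i^c)\le81\sum_j\E_0b_{j,i}^2$. Therefore
\[
\frac1d\sum_i\mathbb P_i(\mathcal E_i)\ge\frac78\Big(1-\frac{162\kappa^2K^2}d\Big)=\frac78-o(1).
\]
For fixed $j$, the events $\mathcal B_{j,i}=\{\|\hat v_j-v_i\|<1/2\}$ are disjoint. Moreover,
\[
\mathbb P_i(\mathcal B_{j,i}\cap\mathcal E_i)\le
\E_0\big[L_{j-1}^i\,\phi(X_{j,i})\,1_{\mathcal B_{j,i}}1_{\{L_{j-1}^i\le9/8\}}\big]\le3\kappa\,\mathbb P_0(\mathcal B_{j,i}).
\]
The sum over $i$ and $j$ is at most $3\kappa K=o(d)$, which completes the proof.
\end{proof}

\end{document}
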